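# The closed graph theorem for polynomial and analytic operators

Claude

*Autonomous unpublished manuscript*

**Introduction.** Kolomý [1, §2] studies conditions under which a nonlinear operator on a space of the second category in itself must be bounded. His main hypothesis is the Baire property, as in the theorems of Mazur and Orlicz [2] on polynomials and of Zorn [3] on Gâteaux holomorphic mappings. For linear operators one usually verifies a different hypothesis, the closedness of the graph. Between separable complete spaces a closed graph implies the Baire property for any mapping, but Banach's closed graph theorem needs no separability. We prove that its nonlinear versions need none either.

Section 1 deals with operators on a topological vector space of the second category in itself. A mapping into a complete metric space which is continuous on lines, and whose graph is closed or $G_\delta$, is continuous at the points of a dense $G_\delta$-set (Theorem 1). Under the same assumption on the graph, polynomials with values in a complete metrizable vector space, and Gâteaux analytic mappings with values in a Fréchet space, are continuous everywhere (Theorems 2, 3). An everywhere Gâteaux differentiable operator between Banach spaces with such a graph is locally Lipschitzian on a dense open set (Theorem 4).

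Section 2 shows that three classical extensions of Banach's theorem fail for polynomials. There is a discontinuous quadratic operator with closed graph from a barrelled normed space into $\ell_2$ (Theorem 5). There is another from any infinite-dimensional Banach space into a strict inductive limit of Banach spaces (Theorem 6). For real scalars and degree four, the range can instead be a product of lines (Theorem 7). Earlier work is discussed at the end of each section.

## 1. Continuity of operators with closed graph

Vector spaces are over $\mathbb K=\mathbb R$ or $\mathbb C$, and their topologies are Hausdorff. We use Zorn's terminology [4], [1, §2], always with real lines. A subset $D$ of a topological vector space $X$ is *linearly open* if $\{t\in\mathbb R:u+th\in D\}$ is open for all $u,h\in X$. A mapping $F$ on $D$ is *linearly continuous* if each $t\mapsto F(u+th)$ is continuous on that set.

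The set $D$ carries the topology induced by $X$, and the graph of $F:D\to Y$ is regarded as a subset of $D\times Y$. The mapping $F$ has the *Baire property* if its restriction to the complement of some set of the first category is continuous.

**Theorem 1.** *Let $X$ be a topological vector space of the second category in itself, $D\subset X$ linearly open, and $(Y,d)$ a complete metric space. Suppose $F:D\to Y$ is linearly continuous and its graph is closed or $G_\delta$.*

*Then $F$ is quasi-continuous: for every relatively open $U\subset D$, every $u\in U$ and every $\varepsilon>0$ there is a nonempty relatively open $V\subset U$ with*

$$d(F(v),F(u))\le\varepsilon\qquad(v\in V).\tag{1}$$

*In particular, the points of continuity of $F$ form a dense $G_\delta$-subset of $D$, and $F$ has the Baire property.*

**Proof.** In this proof, open subsets of $D$ are meant in the relative topology. Write the graph as $C\cap\bigcap_{n\ge1}O_n$, with $C$ closed and each $O_n$ open in $D\times Y$.

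*Step 1.* If $A$ is linearly open and $u\in A$, then $X=\bigcup_n n(A-u)$. Hence $A$ is of the second category in $X$, and also in $D$ if $A\subset D$. In particular $D$ is a Baire space.

If $U\subset D$ and $B\subset Y$ are open, then $U\cap F^{-1}(B)$ is linearly open. We obtain:

(a) If $F(U)$ meets $B$, then $F^{-1}(B)$ is dense in some nonempty open subset of $U$.

*Step 2.* Call $(U,B^0,B^1)$ a *triple* if $U\subset D$ is nonempty and open, $B^0,B^1\subset Y$ are open, and both $F^{-1}(B^0)$ and $F^{-1}(B^1)$ are dense in $U$. We prove:

(b) For every triple, $\overline{B^0}\cap\overline{B^1}\ne\emptyset$.

A *refinement* of a triple is a triple whose three sets are contained in the respective original sets. Replacing $U$ by any nonempty open subset gives a refinement. A triple has *rank $n$* if

$$\operatorname{diam}B^i\le1/n,\qquad U\times\overline{B^i}\subset O_n\qquad(i=0,1).$$

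Every triple has a refinement of rank $n$. Indeed, choose $u\in U$ with $F(u)\in B^0$. Since $(u,F(u))\in O_n$, there are an open $U_1$ with $u\in U_1\subset U$ and an open ball $B\subset B^0$ about $F(u)$, of diameter at most $1/n$, such that $U_1\times\overline B\subset O_n$. By (a), $F^{-1}(B)$ is dense in a nonempty open $U_2\subset U_1$. Thus $(U_2,B,B^1)$ is a triple. Now perform the same operation on $B^1$.

Fix a triple $(U,B^0,B^1)$, and let $\mathcal T_0$ consist of it alone. For each member of $\mathcal T_{n-1}$ choose a maximal family of its refinements of rank $n$ with pairwise disjoint first sets. Let $\mathcal T_n$ be the union of these families. By maximality and induction, the first sets of the members of $\mathcal T_n$ are disjoint and have dense union in $U$.

Since $D$ is a Baire space, some $u$ lies in all these unions. The triples $(U_n,B_n^0,B_n^1)\in\mathcal T_n$ with $u\in U_n$ refine one another successively. By completeness, $\bigcap_n\overline{B_n^i}$ is a single point $y^i\in\overline{B^i}$.

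We have $(u,y^i)\in O_n$ for all $n$. Moreover, $u$ is in the closure of every $F^{-1}(B_n^i)$, so $(u,y^i)$ is in the closure of the graph and hence in $C$. Therefore $y^0=F(u)=y^1$, which proves (b).

*Step 3.* Given $U$, $u$ and $\varepsilon$, let $B^0$ be the open $\varepsilon$-ball about $F(u)$. By (a), $F^{-1}(B^0)$ is dense in a nonempty open $V\subset U$.

Suppose (1) fails at some $v\in V$. Choose an open ball $B^1$ about $F(v)$ whose closure misses $\overline{B^0}$. By (a) there is a triple $(V',B^0,B^1)$ with $V'\subset V$, contrary to (b). This proves (1).

It follows that for each $n$ the open set on which the oscillation of $F$ is less than $1/n$ is dense. The intersection of these sets is the set of points of continuity. ∎

The following consequence of (1) will be used several times.

(Q) *If $U\subset D$ is open, $g:U\times Y\to\mathbb R$ is continuous, and $g(v,F(v))\le M$ on a dense subset of $U$, then this inequality holds throughout $U$.*

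Indeed, if it failed at one point, then by (1) it would fail on a nonempty open set.

A *$k$-homogeneous polynomial* is a mapping $u\mapsto A(u,\dots,u)$, where $A$ is symmetric and $k$-linear. A *polynomial* is a finite sum of homogeneous polynomials. No continuity is assumed. We recall two standard facts (cf. [2], [5]).

First, *a polynomial $P$ between topological vector spaces which is continuous at one point $u$ is continuous everywhere.* The homogeneous parts of $h\mapsto P(u+h)$ are fixed linear combinations of the mappings $h\mapsto P(u+jh)$, $0\le j\le\deg P$, so they are continuous at $0$. By polarization their multilinear forms are continuous at the origin, and hence everywhere.

Second, let $P$ be $k$-homogeneous with $k\ge1$, let $p$ be a seminorm on the range, and let $W$ be a balanced set. The identity

$$k!\,P(h/k)=\sum_{j=0}^k(-1)^{k-j}\binom kjP(h_0+jh/k)$$

and the inequality $k^k\le e^kk!$ give

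$$\sup_{h\in W}p(P(h))\le(2e)^k\sup_{h\in h_0+W}p(P(h)).\tag{2}$$

**Theorem 2.** *Let $X$ be a topological vector space of the second category in itself and $Y$ a complete metrizable topological vector space. Then every polynomial $P:X\to Y$ whose graph is closed or $G_\delta$ is continuous.*

**Proof.** A polynomial is linearly continuous. By Theorem 1 it has a point of continuity, so it is continuous everywhere. ∎

Let $D\subset X$ be open and let $Y$ be a Fréchet space. A mapping $F:D\to Y$ is *Gâteaux analytic* if, for each finite-dimensional affine subspace $L$, its restriction to $D\cap L$ is locally the sum of a convergent power series. For complex scalars it suffices that $F$ be holomorphic on complex lines [5]. For fixed $u\in D$ the Taylor coefficients

$$P_k(h)=\frac1{k!}\frac{d^k}{dt^k}F(u+th)\Big|_{t=0}$$

are $k$-homogeneous polynomials on $X$.

**Theorem 3.** *Let $X$ be a topological vector space of the second category in itself, $D\subset X$ open, and $Y$ a Fréchet space. Suppose $F:D\to Y$ is Gâteaux analytic and its graph is closed or $G_\delta$.*

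*Then $F$ and all its Taylor coefficients are continuous. For complex scalars $F$ is therefore holomorphic. If $Y$ is a Banach space, real or complex, then $F$ is the sum of its Taylor series in a neighbourhood of each point.*

**Proof.** Theorem 1 applies to $F$. Fix $u\in D$ and a balanced open neighbourhood $W$ of $0$ with $u+W\subset D$.

*Step 1.* We show by induction that each $P_k$ is continuous. The polynomial $P_0$ is constant. Suppose $P_0,\dots,P_{k-1}$ are continuous, and put

$$R_n(h)=n^k\Big(F(u+h/n)-\sum_{j<k}P_j(h/n)\Big)\qquad(h\in W).$$

Then $R_n(h)\to P_k(h)$. Let $p$ be a continuous seminorm on $Y$. The sets $\{h\in W:\sup_np(R_n(h))\le M\}$, $M=1,2,\dots$, cover $W$, so one of them is dense in a nonempty open $V\subset W$.

For each $n$, apply (Q) on $u+V/n$. It gives $p(R_n(h))\le M$ for all $h\in V$, and hence $p\circ P_k\le M$ on $V$. By (2), $p\circ P_k$ is bounded near $0$. As $p$ is arbitrary and $P_k$ is homogeneous, $P_k$ is continuous at $0$, and so everywhere.

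*Step 2.* Fix $p$ again. The sets

$$\{h\in X:p(P_k(h))\le M^k\text{ for all }k\ge1\},\qquad M=1,2,\dots,$$

are closed by Step 1. They cover $X$, because $\sum t^kP_k(h)$ converges for small $t$. One of them therefore has an interior point. By (2) and homogeneity, there is a balanced open neighbourhood $W_1\subset W$ of $0$ such that

$$p(P_k(h))\le2^{-k}\qquad(h\in W_1,\ k\ge1).$$

Let $\pi$ be the canonical mapping of $Y$ into the completion of $(Y/\ker p,\,p)$. For $h\in W_1$, the functions $\pi F(u+th)$ and $\sum t^k\pi P_k(h)$ are analytic on an open interval containing $[-1,1]$. They agree near $0$, and hence on $[-1,1]$. Thus

$$p(F(u+th)-F(u))\le|t|\qquad(h\in W_1,\ -1\le t\le1).$$

This proves continuity at $u$. If $Y$ is a Banach space, take $p$ to be its norm and $t=1$ to obtain the expansion on $u+W_1$. ∎

**Theorem 4.** *Let $X,Y$ be Banach spaces, $D\subset X$ open, and $F:D\to Y$ a mapping whose graph is closed or $G_\delta$. Suppose*

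$$\limsup_{t\to0+}\frac{\|F(u+th)-F(u)\|}{t}<\infty\qquad(u\in D,\ h\in X).$$

*Then $F$ is locally Lipschitzian on a dense open subset of $D$. If $F$ has a linear Gâteaux differential at every point, then this differential is bounded at every point and is a Hadamard derivative on a dense open set.*

**Proof.** The hypothesis implies linear continuity, so (1) holds. Every nonempty open subset of $D$ contains an open ball $U$ such that $U+B(0,\rho)\subset D$ for some $\rho>0$. Consider the pairs $(u,h)\in U\times B(0,\rho)$ satisfying

$$\|F(u+th)-F(u)\|\le nt\qquad(0<t<1/n).\tag{3}$$

Each pair satisfies (3) for some $n$. By Baire's theorem there is an $n$ for which these pairs are dense in a product of open balls $U'\times B(h_0,r)\subset U\times B(0,\rho)$.

Fix $t\in(0,1/n)$. The pairs $(u,u+th)$, with $(u,h)$ in this product, form an open set $\Omega\subset D\times D$. The inequality $\|F(v)-F(u)\|\le nt$ holds on a dense subset of $\Omega$. If it failed at some $(u,v)\in\Omega$, then (1), applied at $u$ and at $v$, would give a nonempty open rectangle in $\Omega$ on which it fails. Hence (3) holds on all of $U'\times B(h_0,r)$.

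Let $u,u'\in U'$ with $0<\|u-u'\|<r/(2n)$. Put $t=2\|u-u'\|/r$ and $h=h_0+(u-u')/t$. Then $h\in B(h_0,r)$ and $u+th_0=u'+th$. Two applications of (3) give

$$\|F(u)-F(u')\|\le2nt=\frac{4n}{r}\|u-u'\|.$$

This proves the first assertion.

A linear Gâteaux differential is bounded by the case $k=1$ of Step 1 in the proof of Theorem 3, which uses only (Q) and the existence of a linear limit. Finally, a Gâteaux derivative of a locally Lipschitzian mapping is a Hadamard derivative (see [1, §1]). ∎

An ordering cone in a Banach space is *normal* if there is a constant $c$ such that $a\le y\le b$ implies $\|y\|\le c\max(\|a\|,\|b\|)$.

**Corollary 1.** *Let $D$ be an open convex subset of a topological vector space of the second category in itself, and let $Y$ be a Banach space ordered by a normal cone. Then every convex operator $F:D\to Y$ whose graph is closed or $G_\delta$ is continuous.*

**Proof.** For $u\pm h\in D$ and $0\le t\le1$, convexity gives

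$$-t\big(F(u-h)-F(u)\big)\le F(u+th)-F(u)\le t\big(F(u+h)-F(u)\big).$$

So $F$ is linearly continuous, and it is continuous at each point near which it is bounded. By Theorem 1, $F$ is bounded near some $v\in D$.

Given $u\in D$, write $u=\lambda v+(1-\lambda)z$ with $z\in D$ and $0<\lambda<1$. Put $G(h)=\lambda F(v+h)+(1-\lambda)F(z)$. For $h$ near $0$,

$$2F(u)-G(-h)\le F(u+\lambda h)\le G(h).$$

Thus $F$ is bounded near $u$. ∎

On Banach spaces the $G_\delta$ condition is also necessary for the conclusion of Theorem 1. We use Zajíček's theorem [6]: a linearly continuous real function on a Banach space which has the Baire property is of the first Baire class.

**Corollary 2.** *For a linearly continuous mapping $F$ of a Banach space $X$ into a complete metric space $Y$, the following are equivalent:*

*(i) the graph of $F$ is $G_\delta$;*

*(ii) $F$ has the Baire property;*

*(iii) $F^{-1}(A)$ is $G_\delta$ for every closed $A\subset Y$.*

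**Proof.** Theorem 1 gives (i)⇒(ii). Zajíček's theorem, applied to $\operatorname{dist}(F(\cdot),A)$, gives (ii)⇒(iii).

Assume (iii), and let $B$ range over a $\sigma$-discrete base of $Y$. The complement of the graph is the union of the sets $F^{-1}(Y\setminus\overline B)\times B$. This is a $\sigma$-discrete family of $F_\sigma$-sets, so its union is $F_\sigma$. ∎

**Remark 1.** Continuity everywhere cannot be asserted in Theorems 1 and 4. Choose smooth functions $\psi_n$ on $\mathbb R^2$ with maximum $1$, whose compact supports are disjoint, lie in $\{(x,y):x>0,\ x^2<y<2x^2\}$, and tend to the origin. Each line meets only finitely many of the supports. The mapping $(\psi_n):\mathbb R^2\to\ell_2$ has a closed graph and a Gâteaux derivative everywhere, but it is discontinuous at the origin.

**Remarks.** If both spaces are separable and completely metrizable, a mapping with Borel graph is Borel. In that case Theorems 2 and 3 reduce to results of the type proved in [2], [3]. Borel graph theorems for polynomials were studied by Plichko and Zagorodnyuk [7]. This route does not yield the general case, since the image of a separable subspace is not known in advance to be separable. For multilinear mappings between Banach spaces see Fernandez [8]; Remark 2 below explains why polarization does not reduce Theorem 2 to that result. We know of no earlier proof of Theorem 2 for quadratic operators between arbitrary Banach spaces.

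Step 2 in the proof of Theorem 1 adapts the nested-set argument of the topological closed graph theorems, and no novelty is claimed for that scheme. See Pettis [9], Byczkowski and Pol [10], Piotrowski and Szymański [11], and, for Baire domains, Moors [12]. Those theorems assume a form of near continuity. The point here is that property (a) suffices, and that it follows from continuity on lines. The covering $X=\bigcup_n n(A-u)$ behind it says that a nonempty linearly open set is not a Mazur–Orlicz set in the sense of [1], [4].

For linearly continuous functions which are assumed to have the Baire property, see [6] and [13]. Corollary 2 is a nonlinear counterpart of the Mazur–Sternbach theorem [14] on $G_\delta$-subspaces, used in [1, Remark 3]. Gâteaux differentiable operators with closed graph occur in the solvability theorems of Cramer and Ray [15]. The convexity estimates in Corollary 1 are standard; cf. [16].

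## 2. Discontinuous polynomials with closed graph

A linear operator with closed graph is continuous if its domain is barrelled and its range is $B$-complete (Pták). Banach spaces and arbitrary products of lines are $B$-complete. Such an operator is also continuous if it maps a Banach space into a countable inductive limit of Banach spaces (Grothendieck, De Wilde). See [16, §§34, 35]. Our counterexamples to the polynomial versions all rest on one fact: quadratic forms can detect finiteness of support.

Let $\Gamma=\{0,1\}^{\mathbb N}$, and let $S$ be the countable set of finite binary words, including the empty word. Write $|s|$ for the length of $s$ and $\gamma|n$ for the initial word of $\gamma$ of length $n$. For $a\in\ell_1(\Gamma)$ and $s\in S$ put

$$a[s]=\sum_{\gamma\text{ extends }s}a(\gamma),\qquad Q_s(a)=a[s0]\,a[s1].$$

Each $Q_s$ is a continuous quadratic form on $\ell_1(\Gamma)$. Note that $a[s]=a[s0]+a[s1]$ and $a[\gamma|n]\to a(\gamma)$. Put $\delta_n=2^{-4^{n+1}}$ for $n\ge0$.

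**Proposition 1.** *(i) An element $a\in\ell_1(\Gamma)$ has finite support if and only if $Q_s(a)=0$ for all but finitely many $s$.*

*(ii) Suppose $a$ has finite support, $M>0$, and $|Q_s(a)|\le M^2\delta_{|s|}^2$ for all $s$. Then for every $N\ge1$ there is a set $E\subset\Gamma$ of at most $N$ points such that*

$$\sum_{\gamma\notin E}|a(\gamma)|\le M\,2^{-N^2}.\tag{4}$$

**Proof.** (i) If the support is finite, every sufficiently long word $s$ is extended by at most one of its points. Then $Q_s(a)=0$.

Conversely, suppose $Q_s(a)=0$ whenever $|s|\ge n$. For such $s$, one of $a[s0]$, $a[s1]$ is zero and the other equals $a[s]$. Hence for each $m\ge n$ at most $2^n$ words $s$ of length $m$ have $a[s]\ne0$. Since $a[\gamma|m]\to a(\gamma)$, the support has at most $2^n$ points.

(ii) For each $s$, choose a successor $s'\in\{s0,s1\}$ with the smaller value of $|a[s']|$. Call it *light* and the other successor *heavy*. Then $|a[s']|\le M\delta_{|s|}$.

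Fix $n\ge0$. Exactly $2^n$ points $\gamma$ have $\gamma|(m+1)$ heavy for every $m\ge n$. Let $\gamma$ be any other point with $a(\gamma)\ne0$. As the support is finite, $\gamma|(m+1)$ is heavy for all large $m$. There is therefore a last $m\ge n$ for which it is light, and

$$a(\gamma)=a[(\gamma|m)']-\sum_{j>m}a[(\gamma|j)'].$$

Consequently $|a(\gamma)|\le M\sum_{j\ge n}\delta_j\le2M\delta_n$.

Let $a_1^*\ge a_2^*\ge\cdots$ be the decreasing rearrangement of $|a|$. We have shown that

$$a_k^*\le2M\delta_n\le2M\,2^{-k^2}\qquad(2^n<k\le2^{n+1}).$$

Summing over $k>N$ gives (4). ∎

Let $m_0$ be the space of scalar sequences taking only finitely many values, with the supremum norm. It is barrelled by the Nikodým–Grothendieck theorem [17, Chapter VII].

**Theorem 5.** *There is a $2$-homogeneous polynomial from the barrelled normed space $m_0$ into $\ell_2$ which has a closed graph and is nowhere continuous.*

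**Proof.** Regard the points of $\Gamma$ as elements of $m_0$. They span it, so some $\Gamma_0\subset\Gamma$ is a Hamel basis. Let $a(u)\in\ell_1(\Gamma)$ be the finitely supported family of coordinates of $u$ in this basis. Define

$$P(u)=\big(\delta_{|s|}^{-2}\,Q_s(a(u))\big)_{s\in S}.$$

By Proposition 1(i), this is a $2$-homogeneous polynomial with values in $\ell_2(S)$.

Since $\Gamma_0$ is infinite, it contains distinct points $\beta,\gamma$ whose longest common initial word $s$ is arbitrarily long. Then $\|\beta+\gamma\|_\infty\le2$ and $\|P(\beta+\gamma)\|\ge\delta_{|s|}^{-2}$. Thus $P$ is unbounded on a ball, and so it has no point of continuity.

To prove that the graph is closed, we first show that

$$\|b\|_1\le(k+1)!\,\Big\|\sum_\gamma b(\gamma)\gamma\Big\|_\infty\tag{5}$$

whenever $b$ is supported by $k$ points of $\Gamma_0$. These $k$ sequences are linearly independent, so some $k$ of their coordinates form an invertible matrix of zeros and ones. Its determinant is a nonzero integer, and its cofactors have modulus at most $(k-1)!$. By Cramer's rule each $|b(\gamma)|$ is at most $k!$ times the supremum norm in (5). Summation gives (5).

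Now let $u_i\to u$ and $P(u_i)\to y$. Choose $M$ with $\|P(u_i)\|\le M^2$ for all $i$, and let $r$ be the size of the support of $a(u)$. Fix $N$. By Proposition 1(ii), $a(u_i)=b_i+c_i$, where $b_i$ is supported by at most $N$ points of $\Gamma_0$ and $\|c_i\|_1\le M2^{-N^2}$. Applying (5) to $b_i-a(u)$, we obtain

$$\|a(u_i)-a(u)\|_1\le(N+r+1)!\,\big(\|u_i-u\|_\infty+M2^{-N^2}\big)+M2^{-N^2}.$$

Let first $i\to\infty$ and then $N\to\infty$. It follows that $a(u_i)\to a(u)$ in $\ell_1(\Gamma)$. Each $Q_s$ is continuous there, so $y=P(u)$. ∎

Let $\mathbb K^{(S)}$ be the locally convex direct sum of countably many lines, indexed by $S$. The space $\ell_1(\Gamma)\times\mathbb K^{(S)}$ is the strict inductive limit of the Banach spaces $\ell_1(\Gamma)\times\mathbb K^n$.

**Theorem 6.** *Every infinite-dimensional Banach space $X$ admits a polynomial of degree two into $\ell_1(\Gamma)\times\mathbb K^{(S)}$ which has a closed graph and is nowhere continuous.*

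**Proof.** Choose linearly independent $f_1,f_2,\dots\in X^*$. The quotient $X/\bigcap_n\ker f_n$ is an infinite-dimensional Banach space which injects into $\mathbb K^{\mathbb N}$. Composition with the quotient mapping preserves both closedness of the graph and discontinuity. We may therefore assume that $X$ has the cardinality of the continuum.

Index a Hamel basis of unit vectors as $(e_\gamma)_{\gamma\in\Gamma_0}$, with $\Gamma_0\subset\Gamma$. Let $a:X\to\ell_1(\Gamma_0)\subset\ell_1(\Gamma)$ be the coordinate mapping. Define the bounded operator $J:\ell_1(\Gamma_0)\to X$ by $Jb=\sum b(\gamma)e_\gamma$, so that $Ja(u)=u$.

The mapping $a$ is discontinuous. Otherwise it would be an isomorphism of $X$ onto the incomplete space of finitely supported elements of $\ell_1(\Gamma_0)$. Hence the polynomial

$$P(u)=\big(a(u),\,(Q_s(a(u)))_{s\in S}\big)$$

is nowhere continuous. It takes values in the required space by Proposition 1(i).

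Its graph is the closed set

$$\{(u,b,q)\in X\times\ell_1(\Gamma_0)\times\mathbb K^{(S)}:\ u=Jb,\ \ q_s=Q_s(b)\text{ for all }s\}.$$

Indeed, for a point of this set $q$ has finite support. By Proposition 1(i) so does $b$, and then $u=Jb$ forces $b=a(u)$. ∎

Theorem 2 applies to polynomials with values in $\mathbb R^{\mathbb N}$. It does not extend to the product $\mathbb R^{\mathfrak c}$ of continuum many lines.

**Theorem 7.** *Every infinite-dimensional real Banach space admits a polynomial of degree four into $\mathbb R^{\mathfrak c}$ which has a closed graph and is nowhere continuous.*

**Proof.** Make the same reduction and use the same notation as in the preceding proof. For distinct $\beta,\gamma\in\Gamma$, let $\Delta(\beta,\gamma)$ be the length of their longest common initial word. For $\gamma\in\Gamma$ and any sequence $w=(w_n)_{n\ge0}$ of positive integers, put

$$q_w(b)=\sum_{s\in S}w_{|s|}Q_s(b)^2,\qquad r_{\gamma,w}(b)=\sum_{\beta\ne\gamma}w_{\Delta(\beta,\gamma)}b(\beta)^2.$$

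On any finite-dimensional space of finitely supported elements these sums have only finitely many nonzero terms. They therefore define polynomials on the space of finitely supported elements.

Let the coordinates of $P(u)$ be all the numbers $a(u)(\gamma)$, $q_w(a(u))$ and $r_{\gamma,w}(a(u))$. There are continuum many of them. For $w_n=n+1$, the coordinate $q_w\circ a$ is unbounded on the vectors $e_\beta+e_\gamma$. Thus $P$ is nowhere continuous.

Let $(u_i)$ be a net such that $u_i\to u$ and $P(u_i)$ converges. Put $a_i=a(u_i)$, and let $b$ be the pointwise limit of $(a_i)$ on $\Gamma$.

We first show that this convergence is uniform. Fix $\varepsilon>0$ and $\gamma\in\Gamma$, and take $w_n=n+1$. The net $r_{\gamma,w}(a_i)$ is eventually bounded. Hence there is a neighbourhood of $\gamma$ in $\Gamma$ such that, for all sufficiently late $i$, we have $|a_i(\beta)|\le\varepsilon$ at all its points $\beta\ne\gamma$. The same bound then holds for $b$. Finitely many such neighbourhoods cover the compact space $\Gamma$, and $a_i\to b$ at their centres. So eventually $\|a_i-b\|_\infty\le2\varepsilon$.

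Next take $w_n=\delta_n^{-4}$. Eventually $q_w(a_i)\le M^4$ for some $M$. For late $i,j$ and every $N$, Proposition 1(ii) gives

$$\|a_i-a_j\|_1\le2N\|a_i-a_j\|_\infty+2M2^{-N^2}.$$

Consequently $a_i\to b$ in $\ell_1(\Gamma_0)$, and $u=Jb$.

For every $w$ we have $q_w(b)\le\lim_iq_w(a_i)<\infty$. Since $w$ is arbitrary, only finitely many $Q_s(b)$ are nonzero. By Proposition 1(i), $b$ has finite support, so $b=a(u)$.

It remains to identify the limits of the nonlinear coordinates. Given $w$, put $w'_n=(n+1)w_n$. The terms of $q_w(a_i)$ with $|s|\ge n$ have sum at most $q_{w'}(a_i)/(n+1)$, and $q_{w'}(a_i)$ is eventually bounded. The sum of the other terms is continuous on $\ell_1(\Gamma)$. Hence $q_w(a_i)\to q_w(b)$. The same argument, splitting the sum at $\Delta(\beta,\gamma)=n$, gives $r_{\gamma,w}(a_i)\to r_{\gamma,w}(b)$. Thus $P(u_i)\to P(u)$, and the graph is closed. ∎

**Remark 2.** The symmetric bilinear form of the polynomial in Theorem 5 does not have a closed graph. Otherwise it would be separately continuous by Pták's theorem, and then continuous by the Banach–Steinhaus theorem. Thus polarization does not in general preserve closedness of the graph.

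**Remark 3.** In Theorems 1–4, "$G_\delta$" cannot be replaced by "$F_\sigma$", even for linear operators between Banach spaces. The graph of the discontinuous coordinate mapping $a$ in the proof of Theorem 6 is the union over $N$ of the closed sets $\{(Jb,b):b\in\ell_1(\Gamma_0),\ |\operatorname{supp}b|\le N\}$.

**Remarks.** Classifying pairs of binary sequences by the place of their first difference is a classical device of infinite combinatorics. Weights on pairs of Hamel basis vectors are related to the work of Kakutani and Klee [18] on the finite topology in uncountable dimension. We have not found Theorems 5–7 in the literature.

These theorems exclude the usual linear substitutes for the hypotheses of Theorem 2. They do not show that those hypotheses are necessary for each individual space, and we do not have an intrinsic description of all normed domains for which Theorem 2 holds.
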